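\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gen}{\varepsilon_{gen}}
\DeclareMathOperator{\sgn}{sgn}

\title{Is One Recursion Enough to Bound the Generalization Error\\ of Federated Adversarial Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Adversarial Learning (FAL) trains a shared model on attacked data held by many clients. Ding et al.\ gave generalization bounds for \textit{Vanilla FAL (VFAL)} under surrogate, randomized and over-parameterized smoothness approximation (SSA, RSA and OPSA). Their proofs pass through client heterogeneity, client drift and convergence rates. We replace all of this by one scalar recursion. It compares training with an auxiliary run in which one sample's gradient is replaced by its mean. The argument is self-contained and gives stronger bounds than their proofs do. For RSA, their best method, it gives $\cO(\sigma T^{1/4}/(mn_{\min}))$, where $\sigma^2$ is the local gradient variance, with no Monte Carlo, optimization or heterogeneity term. The SSA and RSA theorems are obtained under the original hypotheses. For OPSA we use the smoothness of the adversarial loss that Ding et al.\ assert, and we show that their bound is false without it. Their extension to \textit{Slack FAL (SFAL)} is also false in general. We give a counterexample and prove a corrected version.
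\end{abstract}

\section{Introduction}
In Federated Learning (FL) \cite{mcmahan}, clients take gradient steps on private data and a server averages their models. In Adversarial Learning (AL) \cite{madry}, each gradient is computed at a worst-case perturbation of the input. VFAL \cite{zizzo} combines the two. SFAL \cite{zhu} also gives more weight to clients with small loss.

The adversarial loss is a maximum of smooth functions and is usually not smooth. This obstructs the standard stability analysis of stochastic gradient descent (SGD) \cite{hardt}. Ding, An, Chen, Kan, Wu and Qu \cite{ding} studied three ways around the obstacle. Their main result is a generalization bound for VFAL under each of them (their Theorems 2--4), which they then extend to SFAL (their Theorem 6).

Most of their proof estimates the norm of a stochastic gradient along the training path. This takes a heterogeneity lemma, drift estimates, a descent inequality and convergence rates. For RSA they also compare every sampled gradient with the exact smoothed gradient, at a cost that does not decrease with the sample size. We therefore ask: \textbf{Does a generalization bound for FAL need any of these estimates?}

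It does not, for two reasons. First, if one sample's gradient is replaced by \emph{its own client's mean gradient}, the resulting run is independent of that sample. The error made is a centered gradient, so only a variance enters. Second, two RSA runs can be coupled so that they usually evaluate their gradients at \emph{the same point}. Their Monte Carlo errors then cancel. Our contributions are as follows.

(1) One short recursion (Theorem~\ref{thm:main}) proves the SSA and RSA theorems of \cite{ding} in stronger form, with the same assumptions and step sizes. (2) It also proves the OPSA theorem under the smoothness premise used in \cite{ding}. That premise does not follow from their numbered assumptions, and the theorem fails without it (Proposition~\ref{prop:opsa}). (3) The SFAL bounds fail in general (Proposition~\ref{prop:sfal}). We prove them with one additional term (Theorem~\ref{thm:sfal}).

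\section{Related Work}
The closest work is \cite{ding}. It follows the analysis of smooth federated learning by Sun, Niu and Wei \cite{sun}, which also goes through heterogeneity and convergence. Tracking the distance between two SGD runs is the method of Hardt, Recht and Singer \cite{hardt}. The additive defect for adversarial losses, which is our whole verification for SSA, is due to Xiao et al.\ \cite{xiao}. The Hessian estimate for wide shallow networks comes from \cite{richards,lei}. Gradient variance appears in earlier generalization bounds for SGD \cite{zhou,neu}. Auxiliary iterates in which part of the data is replaced by its expectation are familiar from leave-one-out analysis in statistical estimation \cite{ma}.

Maximal coupling is classical \cite{lindvall}, and Farghly and Rebeschini \cite{farghly} used reflection coupling to prove stability of Langevin dynamics. Our estimate for the overlap of two balls is the one that underlies randomized smoothing \cite{yousefian,duchi}. We apply it to the sampled gradient itself instead of its mean. Our contribution is to combine these ideas, and we reprove the parts that we use.

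A later paper \cite{icml}, which we know only from its abstract, gives stability bounds for FAL with SGD, Moreau envelopes and zeroth-order updates. Boudou et al.\ \cite{boudou} show that non-affine aggregation harms stability, in line with our SFAL example. We know of no earlier simplification of the proofs in \cite{ding}.

\section{Preliminaries}
\subsection{Federated Adversarial Learning (FAL)}
Client $i\in[m]$ holds a dataset $\cS_i$ of $n_i$ samples $z_{i,j}\sim P_i$, and all samples are independent. Write $N=mn_{\min}$, where $n_{\min}=\min_i n_i$. For $z=(x,y)$, put
\[
\ell_\rho(\theta,z)=\max_{\|\delta\|_p\le\rho}\ell(\theta,(x+\delta,y)),\qquad g(\theta,z)=\nabla\ell(\theta,\tilde z).
\]
Here $\tilde z=(x+\delta,y)$ is a measurably chosen maximizer, and $\nabla$ acts on the first argument. Thus $g$ is the adversarial gradient, written $\nabla h$ or $\nabla\ell_\rho$ in \cite{ding}. The local risks are $R_i(\theta)=\E_{z\sim P_i}\ell_\rho(\theta,z)$ and $R_{\cS_i}(\theta)=n_i^{-1}\sum_j\ell_\rho(\theta,z_{i,j})$. Their averages over $i$ are $R$ and $R_\cS$. Parameters lie in a set $\Theta$, which is $\R^d$ for SSA and RSA and a closed ball for OPSA.

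\begin{Assumption}\label{as:lip}
On $\Theta$, each $\ell(\cdot,z)$ is $L$-Lipschitz with $L_\theta$-Lipschitz gradient, and $\|\nabla\ell(\theta,z)-\nabla\ell(\theta,z')\|\le L_z\|z-z'\|_p$.
\end{Assumption}

It follows that $\ell_\rho(\cdot,z)$ is $L$-Lipschitz and that $\|g\|\le L$. Define
\[
\bar g_i(\theta)=\E_{z\sim P_i}\,g(\theta,z),\qquad
\sigma^2=\max_i\sup_{\theta\in\Theta}\E_{z\sim P_i}\|g(\theta,z)-\bar g_i(\theta)\|^2 .
\]
This is the best constant in the variance assumption of \cite[Assumption 4]{ding}. It is no restriction, since $\sigma\le L$.

\subsection{Stability and Generalization}
The generalization error of an output $\theta_T$ is
\begin{equation}\label{eq:gen}
\gen=\E[R(\theta_T)-R_\cS(\theta_T)],
\end{equation}
where the expectation is over the data and the algorithm.

We measure stability under the following coupling. Let $B(\theta)$ be the closed Euclidean ball of radius $\gamma\ge0$ about $\theta$. Given $\theta,\bar\theta$ and a uniform point $\bar v$ of $B(\bar\theta)$, set
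\begin{equation}\label{eq:couple}
v=\begin{cases}\bar v&\text{if }\bar v\in B(\theta),\\ \theta+\bar\theta-\bar v&\text{otherwise.}\end{cases}
\end{equation}
The second line maps $B(\bar\theta)\setminus B(\theta)$ isometrically onto $B(\theta)\setminus B(\bar\theta)$. Hence $v$ is uniform on $B(\theta)$. If $\gamma=0$, then $(v,\bar v)=(\theta,\bar\theta)$.

\begin{Definition}
The local update with step sizes $(\eta_t)$ is $(\lambda,\xi)$-expansive, where $\lambda,\xi\ge0$, if for all $t$, all $z$ and all $\theta,\bar\theta\in\Theta$,
\begin{equation}\label{eq:exp}
\E\big\|(\theta-\eta_t g(v,z))-(\bar\theta-\eta_t g(\bar v,z))\big\|\le(1+\lambda\eta_t)\|\theta-\bar\theta\|+\eta_t\xi .
\end{equation}
\end{Definition}

\section{Vanilla FAL Algorithm}
VFAL starts from a point $\theta_0\in\Theta$ that is independent of the data. In round $t=0,\dots,T-1$, each client copies $\theta_t$ and takes $K$ steps
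\[
\theta\leftarrow\Pi_\Theta\Big(\theta-\frac{\eta_t}{Q}\sum_{q=1}^Q g(v_q,z)\Big).
\]
At each step, $z$ is drawn uniformly from the client's dataset, and the query points $v_1,\dots,v_Q$ are drawn independently and uniformly from $B(\theta)$. The server averages the $m$ results to obtain $\theta_{t+1}$.

RSA is the case $\gamma>0$.\footnote{We follow the definition and analysis of RSA in \cite{ding}, which use the ball. Their pseudocode says ``sphere''.} SSA and OPSA have $\gamma=0$ and $Q=1$. The projection $\Pi_\Theta$ matters only for OPSA, and it does nothing if the iterates are assumed to stay in $\Theta$, as they are in \cite{ding}. Let $\tau=K\sum_{t<T}\eta_t$.

\begin{Theorem}\label{thm:main}
Under Assumption~\ref{as:lip}, if the local update is $(\lambda,\xi)$-expansive, then VFAL satisfies
\[
|\gen|\le 2L\,\frac{e^{\lambda\tau}-1}{\lambda}\Big(\xi+\frac{\sigma}{N}\Big).
\]
For $\lambda=0$, the quotient $(e^{\lambda\tau}-1)/\lambda$ is read as $\tau$.
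\end{Theorem}

It remains to find $\lambda$ and $\xi$ for each method. Appendix~\ref{app:vfal} contains the complete proofs of Theorems~\ref{thm:main}--\ref{thm:opsa}. In comparisons with \cite{ding} we take $T\ge2$. The notation $\cO(\cdot)$ hides the constants in the assumptions and $\beta,c,\gamma$.

\subsection{Surrogate Smoothness Approximation}
\begin{Theorem}\label{thm:ssa}
Let $\beta\ge L_\theta$ be positive and let $\eta_t\le\frac1{\beta K(t+1)}$. Under Assumption~\ref{as:lip}, VFAL with SSA satisfies
\[
|\gen|\le\frac{2eL}{\beta}\,T\Big(2\rho L_z+\frac\sigma N\Big).
\]
\end{Theorem}

\begin{Remark}
The proof uses only that $\|\tilde z-z\|_p\le\rho$. So it also covers inexact attacks, and a surrogate that perturbs labels as well as inputs.
\end{Remark}

\subsection{Randomized Smoothness Approximation}
Let $V_d$ be the volume of the unit ball in $\R^d$, with $V_0=1$. As in \cite{ding}, $c$ is the constant in the smoothness parameter $cL\sqrt d/\gamma$ of the smoothed loss, so that $c\sqrt d\ge2V_{d-1}/V_d$. (One may take $c=1$, since $2V_{d-1}/(dV_d)=\E|u_1|\le d^{-1/2}$ for $u$ uniform on the unit sphere.)

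\begin{Theorem}\label{thm:rsa}
Let $\eta_t\le\frac{\gamma}{4K\sqrt d\,cL(t+1)}$. Under Assumption~\ref{as:lip}, for every $Q\ge1$, VFAL with RSA satisfies
\[
|\gen|\le\frac{2\gamma}{c\sqrt d}\cdot\frac{\sigma\,(eT)^{1/4}}{N}.
\]
\end{Theorem}

\begin{Remark}
The bound in \cite{ding} contains $T^{1/4}\log T/\sqrt Q$, which remains even with unlimited data. By Theorem~\ref{thm:rsa}, one query per step already gives the rate $1/N$.
\end{Remark}

\subsection{Over-parameterized Smoothness Approximation}
Here $\theta=W=(w_1,\dots,w_s)$ and $\ell(W,z)=\frac12(f_W(x)-y)^2$, where
\[
f_W(x)=\sum_{k=1}^s\mu_k\varphi(\langle w_k,x\rangle),\qquad \mu_k=\pm s^{-1/2}\text{ fixed}.
\]

\begin{Assumption}\label{as:act}
The function $\varphi$ is twice differentiable, with $|\varphi|\le B_\varphi$, $|\varphi'|\le B_{\varphi'}$ and $|\varphi''|\le B_{\varphi''}$.
\end{Assumption}
\begin{Assumption}\label{as:bdd}
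We have $\Theta=\{\|W\|\le C_W\}$, $\|x\|\le C_x$ and $|y|\le C_y$. Attacked inputs have norm at most $C_x+\rho$, and $\ell_\rho\le C_0$ on $\Theta$.
\end{Assumption}

These are Assumptions 2 and 3 of \cite{ding}. We read their loss bound as applying to the attacked data, and we have made explicit the input bound used in their proof. Their constants are
\begin{gather*}
\zeta_\theta=2(C_x^2+\rho^2)\big(B_{\varphi'}^2+B_{\varphi''}B_\varphi+B_{\varphi''}C_y/\sqrt s\big),\\
b'=C_x^2B_{\varphi''}\big(C_xB_{\varphi'}+\sqrt{2C_0}\big),\qquad H_K=2\sqrt{K\eta_tC_0}.
\end{gather*}
Just before their Theorem 4 they assert the following property, on which their proof relies:
\begin{equation}\tag{S}\label{eq:S}
\text{each $\ell_\rho(\cdot,z)$ is differentiable on $\Theta$, with $\zeta_\theta$-Lipschitz gradient.}
\end{equation}

\begin{Theorem}\label{thm:opsa}
Let Assumptions~\ref{as:lip}--\ref{as:bdd} hold. Suppose that, for all $t$,
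\[
4K\eta_tC_0\ge1,\qquad \eta_t\le\frac1{6K\zeta_\theta},\qquad s\ge16\eta_t^2T^2K^2(b'H_K)^2(1+2\eta_t\zeta_\theta)^2 .
\]
Put $\kappa=\frac14(1+\rho/C_x)^2$. Then VFAL with OPSA satisfies
\[
|\gen|\le\frac{Le^\kappa}{3\zeta_\theta}\,T\Big(\xi+\frac\sigma N\Big),
\]
with $\xi=0$ if \eqref{eq:S} holds, and with $\xi=2\rho L_z$ in general.
\end{Theorem}

The prefactor is $\cO(1)$, because the hypotheses give $(C_x+\rho)^2B_{\varphi'}^2\le\zeta_\theta\le 2C_0/3$. The Hessian computation in \cite{ding} holds the attacked input fixed, so it does not establish \eqref{eq:S}. In fact \eqref{eq:S} cannot simply be dropped.

\begin{Proposition}\label{prop:opsa}
For each odd $T\ge3$ there are instances satisfying Assumptions~\ref{as:lip}--\ref{as:bdd} and the step size and width conditions of Theorem~\ref{thm:opsa}, with all parameters except $m$ fixed, for which $\gen=\Omega(m^{-1/2})$. On these instances the bound in \cite[Theorem 4]{ding} is $\cO(1/m)$.
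\end{Proposition}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c|c}
\toprule
Method&Terms displayed in \cite{ding}&Also in its proof&This paper\\\midrule
SSA&$\rho T\log T+\frac{T\sqrt{\Delta\log T}}N+\frac{(\rho+1)D_{\max}T\log T}N$&$\frac{\sigma T\log T}N$&$\rho T+\frac{\sigma T}N$\\
RSA&$\frac{T^{1/4}\log T}{\sqrt Q}+\frac{T^{3/4}\sqrt\Delta}N+\frac{T((\rho+1)D_{\max})^{1/3}}N$&$\frac{\sigma T^{1/4}\log T}N$&$\frac{\sigma T^{1/4}}N$\\
OPSA, given (S)&$\frac{\sqrt{T\Delta}}N+\frac{T(\rho^2\sqrt s+1)D_{\max}}N$&$\frac{\sigma^{1/4}T}N$&$\frac{\sigma T}N$\\
\bottomrule
\end{tabular}
\caption{Bounds for VFAL, up to constants. Here $\Delta=\E R(\theta_0)-\inf R$. The heterogeneity $D_{\max}$ is the largest of $d_{TV}(\tilde P_i,P_i)$, $d_{TV}(P_i,P)$ and $d_{TV}(\tilde P,P)$ over all $i$, where $P$ is the global distribution and tildes denote attacked distributions.}
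\label{tab:main}
\end{table}

\begin{Remark}[Recovering the original statements]
Each proof in \cite{ding} arrives at a sum that includes variance terms, and omits those terms in its last line. Table~\ref{tab:main} lists one of them for each method. Since $\sigma\le L$, our bounds imply the full sums in every parameter regime.

The shortened statements follow whenever the displayed terms absorb our variance term. For SSA it suffices that $\rho\ge1/N$, and for RSA that $Q\le N^2$. For all three methods it suffices that $\sigma=\cO(D_{\max})$, as is the case for any fixed positive heterogeneity. Some such convention is needed: Proposition~\ref{prop:sfal}(a) with $\alpha=0$ has $\rho=\Delta=D_{\max}=0$ and a positive error that does not depend on $Q$.
\end{Remark}

\section{Slack FAL Algorithm}
\subsection{$\alpha$-Slack Decomposed Mechanism}
Fix $\alpha\in[0,1)$ and $\hat m\le m/2$, and let $\tilde m=(1-\alpha)m+2\alpha\hat m\le m$. In each round, SFAL gives weight $(1+\alpha)/\tilde m$ to the $\hat m$ clients with the smallest training loss, and weight $(1-\alpha)/\tilde m$ to the others. Theorem 6 of \cite{ding} multiplies the step size limits by $\tilde m/m$. It then claims the VFAL bounds with $N$ replaced by $r_\alpha N$, where
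\[
r_\alpha=1+\frac{\alpha}{1-\alpha}\frac{2\hat m}m=\frac{\tilde m}{(1-\alpha)m}.
\]
Its proof obtains this factor by subtracting one upper bound from twice another, which is not a valid step.

\subsection{Generalization Bound of SFAL}
\begin{Proposition}\label{prop:sfal}
Let $\ell(\theta,z)=-y\theta$ on $\R$, with $y$ a uniform sign at every client. Take $\rho=0$, $\theta_0=0$, $n_i=K=1$, $m$ even and $\hat m=m/2$. Fix $T\ge2$ and positive step sizes, and break ties by client index. Then $\Delta=D_{\max}=0$. For SSA, and for RSA with any $Q$:
\begin{itemize}
\item[(a)] if $m=2$, then $\gen=\tau/2$ for every $\alpha$;
\item[(b)] for every fixed $\alpha\in(0,1)$, we have $\gen=\Omega(m^{-1/2})$ as $m\to\infty$.
\end{itemize}
\end{Proposition}

\begin{Remark}
Let $Q\to\infty$. Even with their variance terms, the claimed SSA and RSA bounds tend to zero in (a) as $\alpha\to1$, and they are $\cO(1/m)$ in (b). So both fail. The claimed OPSA bound already fails at $\alpha=0$, by Proposition~\ref{prop:opsa}. Reweighting the risks in \eqref{eq:gen}, as in \cite[Theorem 5]{ding}, does not help. Here every $R_i$ is zero, so favoring small empirical risks can only increase the gap.
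\end{Remark}

\begin{Theorem}\label{thm:sfal}
Under the hypotheses of Theorem~\ref{thm:main}, the error \eqref{eq:gen} of SFAL satisfies
\[
|\gen|\le\min\Big\{2L^2\tau,\ \ 2L\,\frac{e^{\lambda\tau}-1}{\lambda}\Big(\xi+3\alpha L+\frac{\sigma}{r_\alpha N}\Big)\Big\}.
\]
\end{Theorem}

\begin{Remark}
For the error \eqref{eq:gen}, the SFAL bounds of \cite{ding} therefore hold, with their variance terms, after one term is added. It is $\cO(\alpha T)$ for SSA and for OPSA with \eqref{eq:S}, and $\cO(\alpha T^{1/4})$ for RSA. Moreover, $\tau=\cO(\log T)$ for SSA and RSA. So those two bounds hold exactly as displayed when $\rho T\ge1$ and when $Q\le\sqrt T$, respectively.
\end{Remark}

\section{Conclusion}
One recursion gives the generalization bounds for VFAL, and the three smoothing methods enter only through the pair $(\lambda,\xi)$. Heterogeneity may still affect how small the training risk becomes, but it is not needed to bound the gap between training and population risk. The OPSA and SFAL statements need correction for a common reason. A discontinuous choice, of an attack or of a ranking, can turn a fluctuation of size $m^{-1/2}$ into a step of constant size.

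\appendix
\section{Generalization Analyses of VFAL}\label{app:vfal}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\lambda>0$, since the case $\lambda=0$ follows by a limit. Fix a sample $z^*=z_{i,j}$. Define an auxiliary run, marked by bars, with the same starting point and the same sampled indices as the true run. It follows VFAL, except that it uses $\bar g_i(\cdot)$ in place of $g(\cdot,z^*)$ whenever client $i$ draws index $j$. This run never reads $z^*$, so its iterates and query points are independent of $z^*$.

Obtain each query point $v_q$ of the true run from the corresponding $\bar v_q$ by \eqref{eq:couple}. Given the data, the indices and the past of both runs, these points are independent and uniform on the correct balls. So the true run has the law of VFAL.

Consider one local step at a client that draws $z$. Before the projection, which cannot increase distances, the difference of the two new iterates is the average over $q$ of
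\[
\big[(\theta-\eta_tg(v_q,z))-(\bar\theta-\eta_tg(\bar v_q,z))\big]-\eta_t\,I\,\big[g(\bar v_q,z^*)-\bar g_i(\bar v_q)\big],
\]
where $I$ indicates that the client is $i$ and the index is $j$. The first bracket is controlled by \eqref{eq:exp}. The variables $I$, $\bar v_q$ and $z^*$ are independent. So the second term has expected norm at most $\eta_t\sigma/n_i$ at client $i$, and it vanishes at the other clients.

Let $a$ be the average over clients of the expected distance between the two runs, and let $b=\xi+\sigma/N$. We have shown that one local step at every client gives
\begin{equation}\label{eq:rec}
a_{\rm new}\le(1+\lambda\eta_t)\,a+\eta_tb,\qquad\text{so}\qquad a_{\rm new}+\frac b\lambda\le e^{\lambda\eta_t}\Big(a+\frac b\lambda\Big).
\end{equation}
Averaging at the server does not increase $a$, by the triangle inequality. Initially $a=0$, so
\[
\E\|\theta_T-\bar\theta_T\|\le b\,(e^{\lambda\tau}-1)/\lambda .
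\]
The function $R_i(\cdot)-\ell_\rho(\cdot,z^*)$ is $2L$-Lipschitz, and by independence its value at $\bar\theta_T$ has mean zero. Hence
\[
\big|\E[R_i(\theta_T)-\ell_\rho(\theta_T,z_{i,j})]\big|\le2Lb\,(e^{\lambda\tau}-1)/\lambda.
\]
Average over $j$ and then over $i$.
\end{proof}

\subsection{Surrogate Smoothness Approximation}
\begin{proof}[Proof of Theorem~\ref{thm:ssa}]
Two attacks on the same $z$ are at $p$-distance at most $2\rho$. Thus $\|g(\theta,z)-g(\bar\theta,z)\|\le\beta\|\theta-\bar\theta\|+2\rho L_z$. Apply Theorem~\ref{thm:main} with $\lambda=\beta$ and $\xi=2\rho L_z$, noting that $\lambda\tau\le1+\log T$.
\end{proof}

\subsection{Randomized Smoothness Approximation}
\begin{proof}[Proof of Theorem~\ref{thm:rsa}]
Every line parallel to $\theta-\bar\theta$ meets $B(\bar\theta)\setminus B(\theta)$ in length at most $\|\theta-\bar\theta\|$. So this set has volume at most $V_{d-1}\gamma^{d-1}\|\theta-\bar\theta\|$. When $\bar v$ is outside it, $v=\bar v$ and the two gradients coincide. Therefore
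\[
\E\|g(v,z)-g(\bar v,z)\|\le2L\,\frac{V_{d-1}\|\theta-\bar\theta\|}{V_d\,\gamma}\le\frac{cL\sqrt d}{\gamma}\|\theta-\bar\theta\| .
\]
Apply Theorem~\ref{thm:main} with $\lambda=cL\sqrt d/\gamma$ and $\xi=0$, noting that $\lambda\tau\le\frac14(1+\log T)$.
\end{proof}

\subsection{Over-parameterized Smoothness Approximation}
\begin{proof}[Proof of Theorem~\ref{thm:opsa}]
Put $C=C_x+\rho$ and $\lambda=C^2B_{\varphi''}\sqrt{2C_0/s}$. At a fixed attacked sample $\tilde z$, we have $\nabla^2\ell=\nabla f\nabla f^\top+(f-y)\nabla^2f$. The matrix $\nabla^2f$ is block diagonal, with blocks $\mu_k\varphi''(\langle w_k,\tilde x\rangle)\tilde x\tilde x^\top$. On $\Theta$,
\[
\|\nabla f\|\le CB_{\varphi'},\qquad\|\nabla^2f\|\le C^2B_{\varphi''}/\sqrt s,\qquad|f-y|\le\min\{\sqrt{2C_0},\ \sqrt sB_\varphi+C_y\}.
\]
So the spectrum of $\nabla^2\ell$ lies in $[-\lambda,\zeta_\theta]$. Since $\eta_t\zeta_\theta\le1$, the map $W\mapsto W-\eta_t\nabla\ell(W,\tilde z)$ is $(1+\lambda\eta_t)$-Lipschitz on $\Theta$. Changing the attack moves its value by at most $2\rho L_z\eta_t$. This proves \eqref{eq:exp} with $\xi=2\rho L_z$.

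Now suppose \eqref{eq:S} holds. Then $g=\nabla\ell_\rho$, because $\ell(\cdot,\tilde z)$ touches $\ell_\rho(\cdot,z)$ from below wherever $\tilde z$ is a maximizer. Also, $\ell_\rho+\frac\lambda2\|\cdot\|^2$ is convex on $\Theta$, being a maximum of convex functions. So the Hessian of $\ell_\rho$, which exists almost everywhere, has spectrum in $[-\lambda,\zeta_\theta]$. The Lipschitz map $W\mapsto W-\eta_tg(W,z)$ thus has derivative of norm at most $1+\lambda\eta_t$ almost everywhere on the ball $\Theta$. This proves \eqref{eq:exp} with $\xi=0$.

Finally, $H_K\ge1$, so the width condition gives $\sqrt s\ge4\eta_tTK\,C_x^2B_{\varphi''}\sqrt{2C_0}$. That is, $\lambda K\eta_t\le\kappa/T$, and so $\lambda\tau\le\kappa$. Apply Theorem~\ref{thm:main}, using $(e^{\lambda\tau}-1)/\lambda\le\tau e^\kappa$ and $\tau\le T/(6\zeta_\theta)$.
\end{proof}

\section{Generalization Analyses of SFAL}
\begin{proof}[Proof of Theorem~\ref{thm:sfal}]
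In round $t$, every local model stays within $LK\eta_t$ of $\theta_t$. Hence $\|\theta_T-\theta_0\|\le L\tau$. The function $R-R_\cS$ is $2L$-Lipschitz and has mean zero at $\theta_0$. This gives the first bound.

For the second, repeat the proof of Theorem~\ref{thm:main}, keeping equal weights in the auxiliary run. Every SFAL weight is at least $(1-\alpha)/m$. So the SFAL aggregate is $1-\alpha$ times the plain average plus $\alpha$ times a convex combination of the local models. It is therefore within $2\alpha LK\eta_t$ of the plain average. Write $a_t=\E\|\theta_t-\bar\theta_t\|$ and $M_t=e^{\lambda K\eta_t}$. By \eqref{eq:rec} and $K\eta_t\le(M_t-1)/\lambda$,
\[
a_{t+1}\le M_ta_t+(b+2\alpha L)(M_t-1)/\lambda .
\]
So the conclusion of Theorem~\ref{thm:main} holds with $b+2\alpha L$ in place of $b$. Finally, $1/r_\alpha\ge1-\alpha$ and $\sigma\le L$ give $\sigma/N\le\sigma/(r_\alpha N)+\alpha L$.
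\end{proof}

\section{Counterexamples}
Nothing in this section is used in the proofs above. In both examples $K=1$, and client $i$ holds one sample $(1,y_i)$ with $y_i$ a uniform sign. If distinct $P_i$ are required, replace the input $1$ by $0.9$ with distinct small probabilities. For each $m$, the effect on $\gen$ and $D_{\max}$ vanishes with these probabilities.

Write $\bar y=\frac1m\sum_iy_i$, so that $\E\bar y^2=1/m$, and let $\sgn0=0$. Implied constants here may depend on everything except $m$ and $Q$. For a fixed probability vector $w$, the sum $X=\sum_iw_iy_i$ satisfies $\E X^4\le3(\E X^2)^2$ and $\E X^2\ge1/m$. H\"older's inequality then gives
\begin{equation}\label{eq:khin}
\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge(3m)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:opsa}]
Take $\rho=\frac12$, $C_x=C_y=C_W=1$ and $W_0=0$. Let $\varphi$ be smooth and compactly supported, and equal to the identity on $[-2,2]$. Fix a constant step size $\eta\in(0,1/15]$ with $\eta\le1/(6\zeta_\theta)$ for all $s\ge1$. Next fix $C_0\ge\max\{4,1/(4\eta)\}$, and then fix $s$ large enough for the width condition. All hypotheses hold, with constants independent of $m$. Since $\Delta\le4$, $D_{\max}\le1$ and $\sigma\le L$, the bound of \cite{ding} is $\cO(1/m)$ even with its variance terms.

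On $\Theta$ we have $f_W(\tilde x)=u\tilde x$, where $u=\langle\mu,W\rangle\in[-1,1]$. Hence
\[
\ell_\rho=\tfrac12(1-yu+\rho|u|)^2,\qquad R-R_\cS=\bar y\,u\,(1+\rho|u|).
\]
At $u=0$ every attack is optimal, and we choose $\delta=0$. Since $\|\mu\|=1$, the iterates are $W_t=u_t\mu$. As long as the projection is inactive,
\[
u_{t+1}=\nu u_t-\eta\rho\sgn u_t+\eta\bar y\,(1+2\rho|u_t|),\qquad \nu=1-\eta(1+\rho^2)\in(0,1).
\]
Define $b_1=0$ and $b_{t+1}=\eta\rho-\nu b_t$. Then $0<b_t\le\eta\rho$ for $t\ge2$. Suppose $|\bar y|$ is below a small constant depending on $\eta$ and $T$. Starting from $u_1=\eta\bar y$, induction shows that the projection is inactive and that
\[
u_t=(-1)^{t-1}b_t\sgn\bar y+\cO(|\bar y|),\qquad\sgn u_t=(-1)^{t-1}\sgn\bar y\qquad(1\le t\le T).
\]
For larger $|\bar y|$ the first estimate holds trivially, because $|u_t|\le1$. For odd $T\ge3$ we obtain
\[
\gen=b_T(1+\rho b_T)\,\E|\bar y|+\cO(1/m),
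\]
and \eqref{eq:khin} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sfal}]
The gradients are constant, so smoothing has no effect and client $i$ returns $\theta_t+\eta_ty_i$. Its loss is $-y_i\theta_t$ before the step and $-y_i\theta_t-\eta_t$ after it, so either loss gives the same ranking. Also $R_i=0$, $\tilde m=m$ and $\gen=\E[\bar y\,\theta_T]$.

(a) If $y_1=y_2$, then $\bar y\,\theta_T=\tau$ for any weights. Otherwise $\bar y=0$. Hence $\gen=\tau/2$.

(b) In round $0$ all losses tie. So $\theta_1=\eta_0X$, where $X=\sum_iw_iy_i$ has fixed weights $w_i=(1\pm\alpha)/m$. If $X=0$, the run stays at $0$. If $\theta_t\ne0$, the clients with $y_i=\sgn\theta_t$ are ranked first. The labels in the first half of the ranking then sum to $m(1-|\bar y|)\sgn\theta_t$ more than those in the second half. Therefore
\[
\theta_{t+1}=\theta_t+\eta_t\big(\bar y+\alpha(1-|\bar y|)\sgn\theta_t\big).
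\]
When $|\bar y|<\alpha/2$, the sign of $\theta_t$ is constant for $t\ge1$, and so
\[
\theta_T=\alpha(\tau-\eta_0)\sgn X+\cO(|X|+|\bar y|).
\]
This also holds when $|\bar y|\ge\alpha/2$, because $|\theta_T|\le\tau$. Since $\E X^2\le2/m$, it follows that
\[
\gen=\alpha(\tau-\eta_0)\,\E[\bar y\sgn X]+\cO(1/m).
\]
Each $\E[y_i\sgn X]$ is nonnegative, because $\sgn X$ is nondecreasing in $y_i$. As $1/m\ge w_i/2$, we get $\E[\bar y\sgn X]\ge\frac12\E|X|$. Now apply \eqref{eq:khin}.
\end{proof}

\end{document}
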